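# A short proof of the $S$-derivative formula for solution mappings of Robinson regular variational systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the formula of Deng and Zhao for the $S$-derivative of the solution mapping $E(p)=\{x\in K(p)\mid r(p,x)\in Q(p,x)\}$. It uses three of their hypotheses: differentiability of $r$, triviality of the $S$-derivative of $K$ in the zero direction, and Robinson metric regularity as they state it, with no restriction to feasible points. Their Lipschitz hypothesis on $Q$ is not needed. If regularity is required only at feasible points, we show that the formula is false, and that it is restored when $Q$ is Lipschitz-like and $K$ or $Q$ is derivable. Under the same condition on $K$, we also prove corrected forms of their estimates for the perturbation map of a vector equilibrium problem. Their two estimates for its solution mapping hold under their hypotheses with either form of regularity.

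**MSC:** 49K40; 49J53; 90C29; 90C31

**Keywords:** $S$-derivative; Parametric variational system; Solution mapping; Robinson metric regularity; Vector equilibrium problem

## 1 Introduction

Sensitivity analysis asks how the values and solutions of a problem respond, to first order, to a change in its data. In vector problems the values and solutions form sets, so the answer is expressed by derivatives of set-valued mappings.

Tanino [1] used the contingent derivative for this purpose in multiobjective optimization. Shi [2] introduced the $TP$-derivative, which Chuong [3] studied under the name $S$-derivative. For weak vector equilibrium problems, Li and Li [4] worked with contingent derivatives and a set-valued gap function. Deng and Zhao [5] developed this approach for the $S$-derivative. Their main theorem [5, Theorem 5.1] computes the $S$-derivative of the solution mapping of a parametric variational system.

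The only earlier proof of that theorem known to us is the one in [5]. It first argues that the derivative of $Q$ is trivial in the zero direction. It then takes one sequence in the graph of $K$ and another in the graph of $Q$, links them by a Lipschitz estimate, and applies an error bound. We observe that the sequence in the graph of $Q$ is enough, because the error bound moves it into $E(p)$, and points of $E(p)$ are already feasible. The preliminary argument, the second sequence and the Lipschitz hypothesis all disappear.

Correcting an approximate solution by an error bound is a classical idea that goes back to Lyusternik. It appears in tangent calculus in Henrion and Outrata [6, Proposition 1] and Durea and Strugariu [7], in the last step of the proof in [5], and at second order in Bao and Cao [8, Proposition 3.3]. We claim no novelty for it. Our point is that this step alone gives the nontrivial inclusion.

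One hypothesis needs care. The error bound in [5, Definition 5.2] is not restricted to points with $x\in K(p)$, and we prove the theorem in full for that definition. However, it is called regularity "relative to $K$", so the restriction may have been intended. We treat that reading too. The theorem is then false, and we identify the missing condition.

Section 2 contains the definitions. Section 3 proves the main theorem (Theorem 3.1) and settles the second reading. The next two sections are not needed for that proof; they cover the applications in [5]. Section 4 proves the estimates for the perturbation map, which need two corrections. Section 5 proves the estimates for the solution mapping of the equilibrium problem, which need none.

## 2 Preliminaries

Let $P$, $X$ and $Y\ne\{0\}$ be Euclidean spaces. We write $d(a,A)$ for the distance from a point to a set, with $d(a,\emptyset)=+\infty$.

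**Definition 2.1** ([2, 3]) Let $F$ be a set-valued mapping between Euclidean spaces and let $\bar v\in F(\bar u)$. We write $v\in D^SF(\bar u,\bar v)(u)$ iff there are $t_n\ge0$, $u_n\to\bar u$ and $v_n\in F(u_n)$ such that
$$t_n(u_n-\bar u,\,v_n-\bar v)\to(u,v).$$
Such sequences are said to *realize* the membership. The mapping $D^SF(\bar u,\bar v)$ is the *$S$-derivative* of $F$. When the base point is clear, we write $D^SF(u)$.

Constant sequences show that $0\in D^SF(0)$. If $u\neq0$, then necessarily $t_n\to\infty$, and hence $v_n\to\bar v$. If $g$ is Fréchet differentiable at $\bar u$, then
$$u_n\to\bar u,\quad t_n(u_n-\bar u)\to u\quad\Longrightarrow\quad t_n\big(g(u_n)-g(\bar u)\big)\to\nabla g(\bar u)u, \tag{1}$$
since the remainder is $t_n\|u_n-\bar u\|\,o(1)$.

Given $K:P\to2^X$, $Q:P\times X\to2^Y$ and $r:P\times X\to Y$, define the solution mapping and the residual by
$$E(p)=\{x\in K(p)\mid r(p,x)\in Q(p,x)\},\qquad \rho(p,x)=d\big(r(p,x),Q(p,x)\big).$$
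Throughout, $\bar w=(\bar p,\bar x)$ and $w_n=(p_n,x_n)$.

**Definition 2.2** ([5, Definition 5.2], where it is attributed to [4]) The mapping $E$ is *Robinson metrically regular* at $\bar w\in\operatorname{gph}E$ iff there are $\mu,\gamma>0$ and a neighborhood $U$ of $\bar w$ such that
$$d(x,E(p))\le\mu\rho(p,x)\quad\text{whenever }(p,x)\in U\text{ and }\rho(p,x)<\gamma. \tag{2}$$
If (2) is required only for $x\in K(p)$, we say that $E$ is *regular at feasible points*.

**Definition 2.3** The mapping $Q$ is *Lipschitz-like* at $(\bar w,\bar z)\in\operatorname{gph}Q$ iff there is $\ell>0$ such that $d(z',Q(w))\le\ell\|w-w'\|$ for all $w,w'$ near $\bar w$ and all $z'\in Q(w')$ near $\bar z$.

**Remark 2.1** Condition (7) of [5] is $D^SK(\bar p,\bar y)(0)=\{0\}$, for a point $\bar y\in K(\bar p)$. Constant sequences with $t_n=1$ give $K(\bar p)-\bar y\subset D^SK(\bar p,\bar y)(0)$. The condition therefore forces $K(\bar p)=\{\bar y\}$. In particular, $\bar y=\bar x$ whenever $\bar x\in E(\bar p)$.

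## 3 $S$-derivative of solution mappings for parametric variational systems

The following is [5, Theorem 5.1] without the assumption that $Q$ is Lipschitz-like.

**Theorem 3.1** *Let $\bar w=(\bar p,\bar x)\in\operatorname{gph}E$ and $\bar z=r(\bar w)$. Suppose that $r$ is Fréchet differentiable at $\bar w$, that (2) holds, and that $D^SK(\bar p,\bar x)(0)=\{0\}$. Then, for every $p\in P$,*
$$D^SE(\bar p,\bar x)(p)=\big\{x\in D^SK(\bar p,\bar x)(p)\ \big|\ \nabla r(\bar w)(p,x)\in D^SQ(\bar w,\bar z)(p,x)\big\}. \tag{3}$$

*Proof* For $p=0$, both sides contain $0$ and are contained in $D^SK(0)=\{0\}$. Let $p\ne0$. Then the realizing sequences below satisfy $t_n\to\infty$ and $w_n\to\bar w$, and (1) gives
$$t_n\big(r(w_n)-\bar z\big)\to\nabla r(\bar w)(p,x). \tag{4}$$

Let $(t_n,p_n,x_n)$ realize $x\in D^SE(p)$. Then $x_n\in K(p_n)$ and $r(w_n)\in Q(w_n)$, so by (4) the point $x$ belongs to the right-hand side of (3).

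Conversely, let $(t_n,w_n,z_n)$ realize $\nabla r(\bar w)(p,x)\in D^SQ(p,x)$. By (4),
$$t_n\rho(w_n)\le\big\|t_n(r(w_n)-\bar z)-t_n(z_n-\bar z)\big\|\to0 .$$
Thus (2) applies at $w_n$ for large $n$, and there is $e_n\in E(p_n)$ with
$$t_n\|e_n-x_n\|\le\mu\,t_n\rho(w_n)+1/n\to0. \tag{5}$$
Hence $t_n(p_n-\bar p,\,e_n-\bar x)\to(p,x)$, that is, $x\in D^SE(p)$. $\square$

The first example concerns two of the ingredients that we have dropped.

**Example 3.1** Let $P=X=\mathbb R$, $Y=\mathbb R^2$, $K\equiv\{0\}$ and $r(p,x)=(x,0)$, with all base points at the origin. For both choices of $Q$ below, $E\equiv\{0\}$ and $\rho(p,x)=|x|$, so Theorem 3.1 applies.

(i) The mapping $Q(p,x)=\{0\}\times[0,\sqrt{|p|}]$ is not Lipschitz-like. Thus Theorem 3.1 covers strictly more systems than [5, Theorem 5.1].

(ii) The mapping $Q\equiv\{0\}\times\mathbb R$ is Lipschitz-like, and $D^SQ(0,0)=\{0\}\times\mathbb R$. Thus the intermediate claim $D^SQ(0,0)=\{0\}$ in [5, (17)] does not follow from the hypotheses made there.

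We turn to the second reading of the regularity hypothesis. Under it, (3) can fail even when every other hypothesis of [5, Theorem 5.1] holds. The example uses the familiar oscillation of $p\sin\ln|p|$.

**Example 3.2** Let $P=X=Y=\mathbb R$, with all base points at the origin. Put $\varphi(p)=p(3+\sin\ln|p|)$ for $p\ne0$ and $\varphi(0)=0$, and let
$$K(p)=\{0,\varphi(p)\},\qquad Q(p,x)=\{0,\varphi(p)+p\},\qquad r(p,x)=x.$$
The function $\varphi$ is $5$-Lipschitz, and $2|p|\le|\varphi(p)|\le4|p|$. Hence $Q$ is Lipschitz-like, $D^SK(0)=\{0\}$ and $E\equiv\{0\}$. Moreover,
$$d(\varphi(p),E(p))\le4|p|=4\rho(p,\varphi(p)),$$
so $E$ is regular at feasible points.

For $p_n=e^{-2\pi n}$ we have $3p_n\in K(p_n)$, so $3\in D^SK(1)$. For $q_n=e^{-2\pi n-\pi/2}$ we have $3q_n\in Q(q_n,3q_n)$, so $\nabla r(0,0)(1,3)=3\in D^SQ(1,3)$. For $p=1$, the right-hand side of (3) therefore contains $3$, whereas $D^SE(1)=\{0\}$.

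In this example the two memberships occur at different scales. The proof in [5] uses one sequence $t_n$ for both without justification. The next theorem shows that this is exactly the missing condition; its Lipschitz step is the one used in [5].

Call $K$ or $Q$ *derivable* at the base point if every membership in its $S$-derivative in a nonzero direction can be realized, for large $n$, with any prescribed $t_n\to\infty$. This is Rockafellar's proto-differentiability [9], restricted to nonzero directions.

**Theorem 3.2** *Let $\bar w\in\operatorname{gph}E$ and $\bar z=r(\bar w)$. Suppose that $r$ is Fréchet differentiable at $\bar w$, that $Q$ is Lipschitz-like at $(\bar w,\bar z)$, and that $E$ is regular at feasible points. For $p\ne0$, one has $x\in D^SE(p)$ iff the memberships*
$$x\in D^SK(p),\qquad\nabla r(\bar w)(p,x)\in D^SQ(p,x)$$
*hold and can be realized with the same sequence $t_n$. In particular, (3) holds for all $p$ if, in addition, $D^SK(0)=\{0\}$ and one of $K$, $Q$ is derivable.*

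*Proof* Necessity was shown in the second paragraph of the proof of Theorem 3.1. For sufficiency, let $(t_n,p_n,x_n)$ and $(t_n,w_n',z_n')$ realize the two memberships. By (4) and Definition 2.3, for large $n$,
$$t_n\rho(w_n)\le t_n\|r(w_n)-z_n'\|+\ell\,t_n\|w_n-w_n'\|\to0.$$
Since $x_n\in K(p_n)$, the error bound applies at $w_n$, and (5) gives $x\in D^SE(p)$. The last assertion follows, with $p=0$ treated as in Theorem 3.1. $\square$

## 4 $S$-derivative of perturbation maps for vector equilibrium problems

Let $C\subset Y$ be a closed, convex, pointed cone with nonempty interior. For $A\subset Y$, put
$$\min\nolimits_CA=\{z\in A\mid A\cap(z-C)=\{z\}\},\qquad \min\nolimits_{\operatorname{int}C}A=\{z\in A\mid A\cap(z-\operatorname{int}C)=\emptyset\}.$$
Given $f:P\times X\times X\to Y$, the vector equilibrium problem asks for $x\in K(p)$ such that $f(p,x,y)\notin-C\setminus\{0\}$ for all $y\in K(p)$. For $(p,x)\in P\times X$, set
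$$G(p,x)=\{0\}\cup\{f(p,x,y)\mid y\in K(p)\},\qquad V(p,x)=\min\nolimits_CG(p,x).$$
A point $x\in K(p)$ solves the problem iff $0\in V(p,x)$.

We use the following hypotheses, all of which appear in [5].

- **(H)** $\bar y\in K(\bar p)$, $f(\bar w,\bar y)=0$, $f$ is Fréchet differentiable at $(\bar w,\bar y)$, and $D^SK(\bar p,\bar y)(0)=\{0\}$.
- **(D)** $G(w)\subset V(w)+C$ for all $w$ near $\bar w$.
- **(T)** Whenever $z\in D^SV(\bar w,0)(h)$, $v\in D^SG(\bar w,0)(h)\cap(z-\operatorname{int}C)$, $t_n\ge0$, $w_n\to\bar w$ and $t_n(w_n-\bar w)\to h$, there are $v_n\in G(w_n)$ with $t_nv_n\to v$.

Here (D) is the domination property, and (T) is condition (5)–(6) of [5]. Under (H), Remark 2.1 gives $G(\bar w)=V(\bar w)=\{0\}$. For $h=(p,x)$, define
$$A(h)=\{0\}\cup\{\nabla f(\bar w,\bar y)(p,x,y)\mid y\in D^SK(\bar p,\bar y)(p)\}. \tag{6}$$

The arguments of this section follow the pattern of [1–3]. The first step of the lemma is the usual derivative criterion for an upper Lipschitz bound; compare [10].

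**Lemma 4.1** *Assume (H). If $t_n\ge0$, $w_n\to\bar w$, $t_n(w_n-\bar w)\to h$ and $z_n\in G(w_n)$, then a subsequence of $t_nz_n$ converges to a point of $A(h)$. Moreover, $D^SG(\bar w,0)(h)=A(h)$ for every $h$.*

*Proof* There is $L>0$ such that
$$\|y-\bar y\|\le L\|q-\bar p\|\quad\text{for all } q \text{ near }\bar p\text{ and all }y\in K(q). \tag{7}$$
Otherwise there are $q_n\to\bar p$ and $y_n\in K(q_n)$ with $\|y_n-\bar y\|>n\|q_n-\bar p\|$. Scaling by $1/\|y_n-\bar y\|$ and passing to a subsequence then produces a unit vector in $D^SK(0)$, contrary to (H).

The first assertion is clear if $z_n=0$ infinitely often. Otherwise $z_n=f(w_n,y_n)$ with $y_n\in K(p_n)$ for large $n$. By (7), $y_n\to\bar y$ and $t_n(y_n-\bar y)$ is bounded. Along a subsequence it converges to some $y\in D^SK(p)$, and (1) gives $t_nz_n\to\nabla f(\bar w,\bar y)(p,x,y)\in A(h)$. In particular, $D^SG(h)\subset A(h)$.

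Conversely, $0\in G(\bar w+h/n)$ gives $0\in D^SG(h)$. Any $y\in D^SK(p)$ is realized by some $(t_n,p_n,y_n)$ with $0<t_n\to\infty$: if $p=0$, then $y=0$ and we may take $(n,\bar p,\bar y)$. Put $x_n=\bar x+x/t_n$. By (1), $t_nf(w_n,y_n)\to\nabla f(\bar w,\bar y)(p,x,y)$, so this vector lies in $D^SG(h)$. $\square$

**Theorem 4.1** *Assume (H), and let $h\in P\times X$.*

(i) *If (D) holds, then $\min_CA(h)\subset D^SV(\bar w,0)(h)$.*

(ii) *If (T) holds, then $D^SV(\bar w,0)(h)\subset\min_{\operatorname{int}C}A(h)$.*

*Proof* (i) Let $z\in\min_CA(h)$, and let $(t_n,w_n,z_n)$ realize $z\in D^SG(h)$. By (D), for large $n$ there is $v_n\in V(w_n)$ with $z_n-v_n\in C$. By Lemma 4.1, $t_nv_n\to v\in A(h)$ along a subsequence. Then $z-v\in C$, so $v=z$ by minimality. Hence $z\in D^SV(h)$.

(ii) Let $(t_n,w_n,z_n)$ realize $z\in D^SV(h)$. By Lemma 4.1, $z\in A(h)=D^SG(h)$. If $v\in A(h)\cap(z-\operatorname{int}C)$, then (T) gives $v_n\in G(w_n)$ with $t_n(z_n-v_n)\to z-v\in\operatorname{int}C$. Thus $z_n-v_n\in C\setminus\{0\}$ for large $n$, which contradicts $z_n\in V(w_n)$. $\square$

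Theorem 4.1 differs from [5, Theorems 4.1 and 4.2] in two ways. We adjoin the point $0$ in (6). We also always assume $D^SK(0)=\{0\}$, which is one of several alternatives in the first of those theorems and is absent from the second. The following examples show that the estimates fail if either change is omitted.

**Example 4.1** Let $P=X=Y=\mathbb R$, $C=\mathbb R_+$, $K\equiv\{0\}$ and $f(p,x,y)=p$, with all base points at the origin. Then $G(p,x)=\{0,p\}$ and $V(p,x)=\{\min(0,p)\}$, and (H), (D) and (T) hold. We have $D^SV(1,0)=\{0\}$, but without the adjoined point the set $A(1,0)$ would be $\{1\}$. Both estimates would fail.

**Example 4.2** Let $P=\mathbb R$, $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $\bar w=0$. Put $a=(1,-1)$, $b=(-2,1)$, and
$$K\equiv[-1,1]\times[0,1],\qquad f(p,x,y)=y_1^2a+y_2pb.$$
Then
$$G(p,x)=\{\alpha a+\sigma pb\mid\alpha,\sigma\in[0,1]\},\qquad D^SG(p,x)=\mathbb R_+a+[0,1]pb.$$
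The values of $G$ are compact and convex, (D) holds, and $D^SG(0)\cap(-C)=\{0\}$. Condition (T) is vacuous for $h=0$. For $h\ne0$ and $v=\alpha a+\sigma pb$, it holds with $v_n=(\alpha/t_n)a+\sigma p_nb$ for large $n$.

Let $p>0$. The points of $G(p,x)$ with $\sigma=1$ minimize the sum of the coordinates, so they are minimal. Those with $\alpha<1$ and $\sigma<1$ are not minimal, because $a+b=(-1,0)$. Those with $\alpha=1$ stay away from $0$ as $p\to0$. Hence $D^SV(1,0)=b+\mathbb R_+a$.

The zeros of $f(\bar w,\cdot)$ in $K(0)$ are the points $\bar y=(0,s)$ with $s\in[0,1]$. The union of the corresponding sets $A(1,0)$ is the segment $[0,1]b$, all of whose points are minimal in it. Neither this segment nor $b+\mathbb R_+a$ contains the other, so both estimates fail.

## 5 $S$-derivative of solution mappings for vector equilibrium problems

Take $r=0$ and $Q=V$, so that $E$ is the solution mapping of the equilibrium problem and $\rho(w)=d(0,V(w))$. Let $\bar x\in E(\bar p)$. Under (H) we have $\bar y=\bar x$ by Remark 2.1. The next two statements contain [5, Corollaries 5.1 and 5.2] under either reading of the regularity hypothesis. They need neither the Lipschitz-like property nor derivability.

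**Corollary 5.1** *Assume (H) and (D), and let $E$ be regular at feasible points. Then, for every $p\in P$,*
$$D^SE(p)\supset\{x\in D^SK(p)\mid\nabla f(\bar w,\bar x)(p,x,y)\notin-C\setminus\{0\}\ \text{ for all }y\in D^SK(p)\}.$$

*Proof* Let $x$ belong to the right-hand side, so that $A(p,x)\cap(-C)=\{0\}$. If $p=0$, then $x=0\in D^SE(0)$. Otherwise let $(t_n,p_n,x_n)$ realize $x\in D^SK(p)$. Since $0\in G(w_n)$, condition (D) gives $v_n\in V(w_n)\cap(-C)$ for large $n$. By Lemma 4.1, a subsequence of $t_nv_n$ converges to a point of $A(p,x)\cap(-C)$, that is, to $0$. Along it, $t_n\rho(w_n)\le t_n\|v_n\|\to0$. The points $w_n$ are feasible, so (5) applies and gives $x\in D^SE(p)$. $\square$

**Corollary 5.2** *Assume (H) and (T). Then, for every $p\in P$,*
$$D^SE(p)\subset\{x\in D^SK(p)\mid\nabla f(\bar w,\bar x)(p,x,y)\notin-\operatorname{int}C\ \text{ for all }y\in D^SK(p)\}.$$

*Proof* Let $x\in D^SE(p)$. The inclusion $\subset$ in (3) was proved without regularity, so $x\in D^SK(p)$ and $0\in D^SV(p,x)$. By Theorem 4.1(ii), $A(p,x)$ does not meet $-\operatorname{int}C$. $\square$

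## 6 Conclusion

With regularity defined as in [5], the theorem of Deng and Zhao follows from one first-order expansion and one use of the error bound, and its Lipschitz hypothesis can be deleted. With regularity only at feasible points, the theorem is false, and what is missing is a common sequence of scales for $K$ and $Q$. The two estimates for the solution mapping of the equilibrium problem hold under their original hypotheses in either case.
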